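# A Short Proof of the Worst Case Complexity Bound for Direct Search with Sufficient Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Vicente's worst case complexity bound for directional direct search. The objective function is continuous, and on the initial level set it is bounded below and has a Lipschitz continuous gradient. The polling sets are uniformly positive spanning, with directions of length bounded above and away from zero. A step size $\alpha$ must produce a decrease larger than $c\alpha^p$, where $c>0$ and $p>1$. The bound says that a gradient of norm at most $\epsilon\in(0,1)$ is then reached in $\mathcal{O}(\epsilon^{-p/\min(p-1,1)})$ iterations.

The proof sums one inequality and then examines one iteration, the first that takes the step size below a tolerance. It needs no preliminary convergence result, no separate counts of successful and unsuccessful iterations, and no inductive lower bound on the step sizes.

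**Keywords:** derivative-free optimization, direct search, worst case complexity, sufficient decrease, step size

## 1 Introduction

Directional direct-search methods address the problem $\min_{x\in\mathbb{R}^n}f(x)$ using only values of $f$ (see [2, 7, 10]). An iteration tries finitely many points. If one of them lowers $f$ by enough, the method moves there and may enlarge its step size. If none does, it stays in place and reduces the step size.

For smooth functions, Vicente [13, Corollaries 3.1 and 3.2] bounded the work needed to reach a gradient of norm at most $\epsilon$. When the required decrease is quadratic in the step size, the bound is $\mathcal{O}(\epsilon^{-2})$ iterations, as for steepest descent [12]. For coordinate polling it amounts to $\mathcal{O}(n^2\epsilon^{-2})$ function evaluations. In this paper we reprove both corollaries for the whole class of methods in [13], under Assumptions 2.1 and 2.2 below.

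The usual proofs stop the analysis when the *gradient* first becomes small. They must then show that all earlier step sizes were large. We stop it when the *step size* first becomes small. The earlier step sizes are then large by definition, and one summation shows that there are few of them. The last iteration reduced the step size, so it was unsuccessful, and this forces a small gradient.

The ingredients have precedents. The gradient estimate at unsuccessful iterations comes from [5, 10]. Summability of the powers $\alpha_k^p$ of the step sizes was proved by Gratton, Royer, Vicente, and Zhang [8], and it also underlies the merit function analyses in [1, 3, 4, 6]. Stating the bound in terms of the step size is suggested at the end of [13, Section 3]. Konečný and Richtárik [11] also let the step size drive their analysis, for a special case of the method. Our contribution is a shorter argument for the full class, with every step proved.

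Section 2 describes the methods and proves the gradient estimate. Section 3 proves the complexity bounds and compares the argument with earlier ones. Section 4 contains some closing remarks. All norms are Euclidean.

## 2 Direct-search framework

We consider Algorithm 2.1 of [13], with the forcing function $\rho(t)=c\,t^p$ for which its complexity results are stated.

**Algorithm 2.1 (Direct search with sufficient decrease)**

**Initialization.** Fix $x_0\in\mathbb{R}^n$, $\alpha_0>0$, $c>0$, $p>1$, $0<\beta_1\le\beta_2<1$, and $\gamma\ge1$.

**For** $k=0,1,2,\ldots$, call a point $x$ *acceptable* if $f(x)<f(x_k)-c\,\alpha_k^p$, and do the following.

1. **Search step (optional):** Look for an acceptable point in any finite set.
2. **Poll step:** If none has been found, select a finite set of directions $D_k$. Test the points $x_k+\alpha_kd$, $d\in D_k$, until one is acceptable or all have been tested.
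3. **Update:** If an acceptable point was found, the iteration is *successful*: take that point as $x_{k+1}$ and pick $\alpha_{k+1}\in[\alpha_k,\gamma\alpha_k]$. If not, it is *unsuccessful*: keep $x_{k+1}=x_k$ and pick $\alpha_{k+1}\in[\beta_1\alpha_k,\beta_2\alpha_k]$.

The values $f(x_k)$ never increase, so all iterates lie in $L(x_0)=\{x: f(x)\le f(x_0)\}$. The condition on the directions is that of [13].

**Assumption 2.1** *There are positive constants $\mathrm{cm}_{min}$, $d_{min}$, $d_{max}$ such that, for every $k$, all $d\in D_k$ satisfy $d_{min}\le\|d\|\le d_{max}$, and*
$$\min_{v\ne0}\,\max_{d\in D_k}\frac{v^\top d}{\|v\|\,\|d\|}\;\ge\;\mathrm{cm}_{min}.$$

Note that $\mathrm{cm}_{min}\le1$, by the Cauchy–Schwarz inequality.

**Assumption 2.2** *The function $f:\mathbb{R}^n\to\mathbb{R}$ is continuous, and it is differentiable at each point of $L(x_0)$. There are constants $f_{low}$ and $\nu>0$ such that, for all $x,y\in L(x_0)$,*
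$$f(x)\ge f_{low}\qquad\text{and}\qquad\|\nabla f(y)-\nabla f(x)\|\le\nu\|y-x\|.$$

Continuity is part of the standing smoothness assumption in [13, Section 1]. The rest of Assumption 2.2 follows from the hypotheses of [13, Theorem 3.1].

The next estimate is a version of the one in [5, 10]. It is usually stated with $\nabla f$ Lipschitz continuous on a region containing the poll points, which may lie outside $L(x_0)$. Arguing as in the proof of Rolle's theorem avoids that requirement.

**Lemma 2.1** *Let Assumptions 2.1 and 2.2 hold. If iteration $k$ of Algorithm 2.1 is unsuccessful, then*
$$\mathrm{cm}_{min}\|\nabla f(x_k)\|\;\le\;\nu d_{max}\,\alpha_k+\frac{c}{d_{min}}\,\alpha_k^{p-1}.$$

**Proof.** Let $g=\nabla f(x_k)$, choose $d\in D_k$ with $-g^\top d\ge\mathrm{cm}_{min}\|g\|\|d\|$, and set
$$\varphi(t)=f(x_k+td)+c\,\alpha_k^{p-1}t.$$
The poll failed, so $\varphi(\alpha_k)\ge\varphi(0)$. Hence $\varphi$ attains its minimum over $[0,\alpha_k]$ at some $t<\alpha_k$. The point $y=x_k+td$ lies in $L(x_0)$, because $f(y)\le\varphi(t)\le\varphi(0)=f(x_k)$. Minimality gives $0\le\varphi'(t)=\nabla f(y)^\top d+c\,\alpha_k^{p-1}$. Therefore
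$$\mathrm{cm}_{min}\|g\|\|d\|\;\le\;(\nabla f(y)-g)^\top d+c\,\alpha_k^{p-1}\;\le\;\nu\alpha_k\|d\|^2+c\,\alpha_k^{p-1}.$$
Divide by $\|d\|$. ■

## 3 Worst case complexity

We first describe what happens when the method is run until its step size falls below a tolerance $\delta$. Define
$$M=\frac{\alpha_0^p+\gamma^p\,(f(x_0)-f_{low})/c}{1-\beta_2^p}.$$

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $0<\delta\le\alpha_0$. Then Algorithm 2.1 has a first iteration $k$ with $\alpha_{k+1}<\delta$, and this iteration satisfies*
$$k+1\le\frac{M}{\delta^{p}}\qquad\text{and}\qquad\mathrm{cm}_{min}\|\nabla f(x_k)\|\le\nu d_{max}\,\frac{\delta}{\beta_1}+\frac{c}{d_{min}}\left(\frac{\delta}{\beta_1}\right)^{p-1}.\tag{1}$$

**Proof.** Every iteration $i$ satisfies
$$\alpha_{i+1}^p\;\le\;\beta_2^p\,\alpha_i^p+\frac{\gamma^p}{c}\bigl(f(x_i)-f(x_{i+1})\bigr).\tag{2}$$
Indeed, both terms on the right are non-negative. The first alone bounds $\alpha_{i+1}^p$ if the iteration is unsuccessful, and the second alone does if it is successful.

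Let $S_j=\alpha_0^p+\cdots+\alpha_j^p$. Summing (2) over $i<j$ gives
$$S_j-\alpha_0^p\;\le\;\beta_2^p\,S_j+\frac{\gamma^p}{c}\bigl(f(x_0)-f_{low}\bigr),$$
that is, $S_j\le M$ for all $j$. So there is a first $k$ with $\alpha_{k+1}<\delta$. Since $\alpha_0,\ldots,\alpha_k\ge\delta$, we have $(k+1)\delta^p\le M$.

Iteration $k$ reduces the step size. It is therefore unsuccessful, and $\alpha_k\le\alpha_{k+1}/\beta_1<\delta/\beta_1$. Now apply Lemma 2.1. ■

The main result of [13], its Corollary 3.1, follows by choosing $\delta$. Put
$$q=\min(p-1,1),\qquad K=\nu d_{max}+\frac{c}{d_{min}},\qquad A=\min\bigl(\alpha_0,\ \beta_1,\ \beta_1K^{-1/q}\bigr).$$

**Corollary 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $\epsilon\in(0,1)$. Algorithm 2.1 reaches an iterate with $\|\nabla f(x_k)\|\le\epsilon$ within*
$$\frac{M}{A^p}\,(\mathrm{cm}_{min}\,\epsilon)^{-\frac{p}{\min(p-1,1)}}\tag{3}$$
*iterations. For $p=2$ this is $\mathcal{O}(\epsilon^{-2})$. The factor $M/A^p$ is determined by $d_{min}$, $d_{max}$, $c$, $p$, $\beta_1$, $\beta_2$, $\gamma$, $\alpha_0$, $\nu$, and $f(x_0)-f_{low}$.*

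**Proof.** Take $\delta=A(\mathrm{cm}_{min}\epsilon)^{1/q}\le\min(\alpha_0,\beta_1)$. The first bound in (1) is then (3). Since $\delta/\beta_1\le1$, the second is at most $K(\delta/\beta_1)^q\le\mathrm{cm}_{min}\epsilon$. ■

Because (3) displays $\mathrm{cm}_{min}$ explicitly, it also gives the dependence on the dimension found in [13, Corollary 3.2].

**Corollary 3.2** *Let Assumptions 2.1 and 2.2 hold with $\mathrm{cm}_{min}\ge a/\sqrt n$, and let each iteration use at most $bn$ function evaluations, for constants $a,b>0$. For $\epsilon\in(0,1)$, Algorithm 2.1 reaches an iterate with $\|\nabla f(x_k)\|\le\epsilon$ within*
$$\mathcal{O}\Bigl(n\,\bigl(\sqrt n/\epsilon\bigr)^{\frac{p}{\min(p-1,1)}}\Bigr)$$
*function evaluations. For $p=2$ this is $\mathcal{O}(n^2\epsilon^{-2})$. The implied constant is determined by $a$, $b$, $p$, and $M/A^p$.*

**Proof.** Insert $\mathrm{cm}_{min}\ge a/\sqrt n$ in (3), multiply by $bn$, and add the evaluation of $f(x_0)$. ■

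For example, polling along the coordinate vectors and their negatives, without a search step, corresponds to $a=1$ and $b=2$.

We now compare this argument with the earlier ones known to us. All of them use some form of Lemma 2.1, so the comparison concerns what they need in addition.

The proof in [13] invokes a convergence result to obtain a first unsuccessful iteration. It bounds the later step sizes from below by tracing each one back to an unsuccessful iteration. It then makes three counts: the initial iterations, the later successful ones, and the later unsuccessful ones. The survey [7] also counts iterations by type. Here one summation of (2) replaces all of these steps.

The proof in [11] is brief, but it treats a special case: $p=2$, $\gamma=1$, a fixed contraction factor, one fixed set of unit directions, and no search step. In particular, its step sizes never increase. In [8], where they may increase, summability is obtained by cutting the run at its successful iterations and summing a geometric series on each piece. Inequality (2) makes that decomposition unnecessary.

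The closest argument is the merit function framework of Curtis and Scheinberg [3, Section 4]; see [4, 6] for merit functions in direct search. It has two parts.

- One part shows that a weighted sum of $f(x_k)$ and a power of $\alpha_k$ decreases at every iteration. The change is computed for each type of iteration, and the weights are chosen to reconcile the two results.
- The other part shows, by induction, that all step sizes stay above a threshold for as long as the gradient exceeds $\epsilon$. This is the first item of [3, Condition 4.1], and it is written out for direct search in [4, Lemmas 3.1 and 3.2].

Inequality (2) is a form of the first part: rearranged, it says that $\alpha_i^p+\gamma^pf(x_i)/c$ decreases by at least $(1-\beta_2^p)\alpha_i^p$. Written as (2), however, it can be read directly from the update rule, with no weights to solve for. The second part is not needed at all, since the gradient enters our proof at a single iteration. The gain over the merit function argument consists of these two savings, and is smaller than the gain over [13].

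## 4 Final remarks

Corollaries 3.1 and 3.2 have the same powers of $\epsilon$ and $n$ as those in [13], with constants depending on the same data. We have not tried to optimize these constants. For instance, $M$ contains powers of $\gamma$ and $\alpha_0$ where the intermediate estimate in [13, Theorem 3.2] has logarithms, and Lemma 2.1 has $\nu$ where [13, Theorem 2.1] has $\nu/2$.

Continuity of $f$ was used only to ensure that $\varphi$ attains its minimum in Lemma 2.1, but it cannot simply be dropped. Take $n=1$ and $x_0=1$, with $f(x)=x$ for $x>0$ and $f(x)=2$ for $x\le0$. This function is bounded below and is linear on an open set containing $L(x_0)=(0,1]$. Yet its derivative equals $1$ at every iterate.

Finally, Gratton, Sim, and Toint [9, Section 3.3] observed that, for a fixed run with $p=2$, the bound $\mathcal{O}(\epsilon^{-2})$ improves to $o(\epsilon^{-2})$. Our proof gives the corresponding statement for every $p>1$. The index $k$ of Theorem 3.1 satisfies
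$$(k+1)\,\delta^p\;\le\;\sum_{i=0}^{\infty}\min(\alpha_i,\delta)^p.$$
Since $\sum_i\alpha_i^p\le M$, the right-hand side tends to zero with $\delta$, by dominated convergence. Thus, under Assumptions 2.1 and 2.2, each fixed run reaches a gradient of norm at most $\epsilon$ in $o(\epsilon^{-p/\min(p-1,1)})$ iterations as $\epsilon\to0$.
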